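# The Sample-Size Exponent of Bayesian Partition Models: Tight for Variable Elimination, Conditionally Tight in General

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian partition model sorts the $q$ states of an explanatory variable into $\ell$ levels and gives each level one distribution over $r$ classes. For fixed $\ell,r\ge2$ and $m$ records, the state-wise algorithm of Koivisto and Sood sums over all partitions using tables of size $O(m^{(\ell-1)r})$. We observe that the exponent can be taken to be $D=\ell r-\max\{\ell,r\}$, and we prove two matching lower bounds. First, unconditionally, variable elimination needs tables of size $m^D/(\log m)^{O(1)}$ in the worst case, whatever auxiliary variables and elimination order it uses. Second, even with uniform priors, any exact algorithm running in time $q^{O(1)}m^{D-\varepsilon}$ would count the solutions of polynomial-size CNF formulas of unbounded clause width exponentially faster than exhaustive search. If that is impossible, then $D$ is the optimal exponent for computing the suitably scaled evidence modulo a prime and, when $\ell\le r$, for computing all its bits.

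## 1. Introduction

Model averaging is the Bayesian way of dealing with unknown structure, and its usefulness depends on the cost of the average. In a *partition model* the unknown structure is a grouping of the states of an explanatory variable. States in the same group, or *level*, share a multinomial distribution for the response. The average over groupings is the *evidence*, the quantity needed for variable selection and for scoring Bayesian networks.

Koivisto and Sood (2005) gave two exact algorithms for this average. Their level-wise algorithm is exponential in the number of states, $q$, and sums of its kind can be accelerated by subset convolution (Kohonen & Corander, 2013). Their state-wise algorithm is polynomial in the number of records, $m$, but its tables have order $m^{(\ell-1)r}$ entries for $\ell$ levels and $r$ classes. Similar enumerations of sufficient statistics underlie exact methods for finite mixtures (Fearnhead, 2005; Lin et al., 2009; Robert & Mengersen, 2010). We know of no earlier lower bound on the exponent.

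How small can the exponent of $m$ be? In the senses listed below, the answer is

$$D=\min\{(\ell-1)r,\ \ell(r-1)\}=\ell r-\max\{\ell,r\}.$$

* For variable elimination, the worst-case table size is $m^D$ up to logarithmic factors. No hypothesis is needed.
* With uniform priors, the evidence, scaled to an integer, can be computed in $\tilde O(m^D)$ additions, subtractions and multiplications.
* No algorithm computes this integer, even modulo a given prime of $O(\log m)$ bits, in time $q^{O(1)}m^{D-\varepsilon}$. This assumes that counting the solutions of CNF formulas of unbounded width requires essentially exhaustive search.

As an example, take a binary trait. With two levels, the quadratic dependence of the state-wise algorithm on $m$ is optimal in these senses. With three levels, as in the penetrance example of Koivisto and Sood, the exponent drops from 4 to 3 and no further. With $\ell$ levels it drops from $2\ell-2$ to $\ell$.

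The upper bounds use standard tools, and our main contribution is the lower bounds. The closest earlier results are of two kinds. Baldoni et al. (2011) show that integrating a polynomial over a simplex is NP-hard in growing dimension and tractable in fixed dimension. Abboud et al. (2019) and Bringmann et al. (2026) derive optimal exponents for subset sum and scheduling problems from the strong exponential time hypothesis (SETH). Those problems impose hard constraints on sums, whereas in a partition model every partition has positive weight. We create constraints from the prime factors of the denominators of the weights. Moreover, SETH for bounded clause width has recently been refuted (see Section 2.3), so our reduction has to handle clauses of arbitrary width.

Section 2 fixes notation. Section 3 treats variable elimination, and Section 4 gives the exact algorithm. Section 5 proves the general lower bound. Section 6 discusses what remains open.

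## 2. Preliminaries

Throughout, $\ell,r\ge2$ are fixed, and hidden constants may depend on them. We write $d=\ell(r-1)$ and $d'=(\ell-1)r$, so that $D=\min\{d,d'\}\ge r$. The notation $\tilde O$ hides powers of $\log m$, and $|u|$ is the sum of the entries of a vector or matrix $u$.

### 2.1. The Model

The data form a $q\times r$ *table* $N$ of nonnegative counts, with rows $N_j$ and $|N|=m$. A *partition* is a map $L:\{1,\dots,q\}\to\{1,\dots,\ell\}$. It induces the $\ell\times r$ matrix $M$ with rows $M_h=\sum_{j:L(j)=h}N_j$.

Level $h$ has a probability vector $\lambda_h\sim\text{Dirichlet}(\alpha_{h1},\dots,\alpha_{hr})$, independently of the other levels. The prior on partitions is $\rho(L)=\prod_j\rho_{jL(j)}$, with all $\rho_{jh}>0$. The evidence is

$$Z(N)=\sum_L\rho(L)f(L),\qquad f(L)=\mathbb E\,[\lambda^M],\qquad \lambda^M=\prod_{h,k}\lambda_{hk}^{M_{hk}}.$$

In the *uniform model*, $\rho_{jh}=1/\ell$ and $\alpha_{hk}=1$. Summing $\lambda^M$ over all partitions gives the polynomial

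$$F_N(\lambda)=\prod_{j=1}^q\sum_{h=1}^\ell\lambda_h^{N_j}.$$

The *reduced form* $\overline G$ of a polynomial $G(\lambda)$ is obtained by substituting $\lambda_{hr}=1-\sum_{k<r}\lambda_{hk}$. It has $d$ variables.

We also use the $d'$ *ratios* $v_{hk}=\lambda_{hk}/\lambda_{1k}$, where $h\ge2$. A cell $(h,k)$ with $h\ge 2$ is *redundant* if $h>r$ and $k=r$, and *free* otherwise. The set $\mathcal E$ of free cells has exactly $D$ elements.

### 2.2. The Evidence as an Integer

Let $\Lambda_m=\operatorname{lcm}(1,\dots,m+r-1)$. For $u\in\mathbb N^r$ with $|u|\le m$, put

$$B_m(u)=\Lambda_m^{r-1}\,\frac{u_1!\cdots u_r!}{(|u|+r-1)!}.$$

The fraction is the integral of $\lambda_h^u$ over the probability simplex.

**Lemma 2.1** *The number $B_m(u)$ is an integer. Suppose that $u_r=0$, that $p$ is prime, and that $U$ is the largest power of $p$ not exceeding $m+r-1$. Then $p\nmid B_m(u)$ if and only if $u_k\equiv-1\pmod U$ for all $k<r$.*

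**Proof:** By Legendre's formula, the exponent of $p$ in $B_m(u)$ is

$$\sum_{i\ge1:\ p^i\le U}\left(r-1-\left\lfloor\frac{r-1+\sum_k(u_k\bmod p^i)}{p^i}\right\rfloor\right).\tag{1}$$

Each numerator is at most $rp^i-1$, so each term is nonnegative. If $u_r=0$, the $i$th term vanishes exactly when the other $r-1$ residues all equal $p^i-1$. □

On polynomials of degree at most $m$, define the linear functional $I_m$ by $I_m(\lambda^M)=\prod_hB_m(M_h)$. It is a multiple of the integral over the product of simplices. Hence $I_m(G)=I_m(\overline G)$, and $I_m$ is invariant under permutations of the levels. In the uniform model,

$$Z(N)=\frac{((r-1)!)^\ell}{\ell^q\Lambda_m^d}\,H(N),\qquad\text{where }H(N)=I_m(F_N)\in\mathbb Z.$$

Converting between $Z(N)$ and $H(N)$ takes time nearly linear in $m+q$. A zero row of $N$ merely multiplies $H(N)$ by $\ell$.

### 2.3. The Hypothesis

Preprints from late 2026 count the solutions of CNF formulas of every *fixed* clause width in subexponential time, which refutes ETH and SETH (see Kundu et al., 2026, Section 4.2). One such bound is $2^{O(kt/\sqrt{\log t})}$ for $t$ clauses of width $k$ (*A Refutation of #ETH*, 2026, Corollary 29). These bounds give no saving for polynomially many clauses of unbounded width, and we know of no result that contradicts the following assumption.

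**Hypothesis 2.2** *For every $\varepsilon>0$ there is a $c$ such that no algorithm counts, in time $O(2^{(1-\varepsilon)n})$, the satisfying assignments of CNF formulas with $n$ variables and at most $n^c$ clauses of arbitrary width.*

Only Corollaries 5.7 and 5.8 use this hypothesis.

## 3. Variable Elimination

We allow an elimination algorithm to choose any representation of the summand, with full knowledge of the data and at no cost.

**Definition 3.1** *A* factorization *is an identity $\rho(L)f(L)=\sum_z\prod_i\phi_i(L,z)$. Here $z$ is a tuple of auxiliary variables with finite ranges, and each $\phi_i$ is a real-valued function of some of the variables in $L$ and $z$.*

*A* junction tree *is a tree of sets of variables, called* bags*, such that the variables of each $\phi_i$ lie in a common bag and the bags containing any given variable form a nonempty subtree. A configuration of a bag is* live *if it extends to a configuration of all variables at which no $\phi_i$ vanishes. The* table size *is the largest number of live configurations of a bag.*

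Every elimination order yields a junction tree. Counting only live configurations allows for sparse tables and memoization.

**Proposition 3.1** *Every instance has a factorization and a junction tree of table size $O(m^D)$.*

**Proof:** First take as auxiliary variables the count matrices $M^{(j)}$ of the first $j$ states. The bags $\{M^{(j-1)},L(j),M^{(j)}\}$ form a path. The column sums of $M^{(j)}$ are fixed, so each bag has $O(m^{d'})$ live configurations. This is the state-wise algorithm.

Alternatively, note that a reduced polynomial of degree at most $m$ is determined by its values on a grid of $(m+1)^d$ points. Its expectation is therefore a fixed linear combination of these values. This gives $f(L)=\sum_\lambda\omega(\lambda)\prod_j\lambda_{L(j)}^{N_j}$, where $\lambda$ ranges over the grid. The bags $\{\lambda,L(j)\}$ have $O(m^d)$ configurations. □

The matching bound applies the rank method (cf. Nisan, 1991) to a random table.

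**Theorem 3.2** *There are tables with $m$ arbitrarily large and $q=O(\log m)$ such that, for all positive $\alpha_{hk}$ and $\rho_{jh}$, every junction tree of every factorization has table size at least $m^D/(\log m)^{O(1)}$.*

**Proof:** *The table.* Let $p$ be a large prime, and let $q=6\lceil C\log p\rceil$ for a large constant $C$. Draw the entries of $N$ independently and uniformly from $\{1,\dots,p\}$.

For a nonzero $\xi\in\mathbb F_p^r$, the number $\xi\cdot N_j/p$ is within $1/20$ of an integer with probability at most $1/8$. By Hoeffding's inequality and a union bound, we can fix $N$ so that, for every nonzero $\xi$, this happens for at most $q/6$ states $j$.

Let $J$ be a set of states with $q/3\le|J|\le2q/3$. Assign its states to levels and record rows $2,\dots,\ell$ of the resulting count matrix. Let $R(J)\subseteq[0,qp)^{d'}$ be the set of possible outcomes.

Under a uniformly random assignment, the outcome modulo $p$ has Fourier coefficients

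$$\prod_{j\in J}\frac1\ell\Big(1+\sum_{h\ge2}\exp(2\pi\mathrm i\,\xi_h\cdot N_j/p)\Big).$$

If some $\xi_h\ne0$, at least $q/6$ of the factors have modulus at most $(\ell-2+2\cos(\pi/20))/\ell<1$. For large $C$, every nontrivial coefficient thus has modulus below $p^{-d'}$. By Fourier inversion, every residue class occurs. Hence $|R(J)|\ge p^{d'}$, and in particular $p-1\le m\le rqp$.

*The rank.* View $f$ as a matrix whose rows are indexed by assignments of $J$ and whose columns are indexed by assignments of its complement $J'$. By averaging, there is an integer matrix $\Theta$ such that at least $p^{2d'}/(2qp)^{d'}$ matrices $M\in R(J)$ satisfy $M+\Theta\in R(J')$. Among these, choose a largest subset $R_0$ whose members agree on the $d'-D$ redundant cells. Then $|R_0|\ge p^D/(2q)^{2d'}$, and $f$ has the submatrix

$$\Big(\mathbb E\big[\lambda_1^{N_1+\dots+N_q}\,v^\Theta\,v^Mv^{M'}\big]\Big)_{M,M'\in R_0}.\tag{2}$$

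This is a Gram matrix of the functions $v^M$ with respect to a positive weight.

We claim that these functions are linearly independent. Up to a common factor they are distinct monomials in the free ratios, so it suffices to show that the free ratios fill an open set. Take a positive stochastic matrix $\lambda$ whose first $\min\{\ell,r\}$ rows are independent, and put $v_{1k}=1$. The system

$$\sum_kv_{hk}x_k=1\qquad(h\le\min\{\ell,r\})$$

has full row rank and the positive solution $x=\lambda_1$. It therefore has a nearby positive solution after any small change of the free ratios. The redundant entries of $\lambda$ are then fixed by the row sums and stay positive. This proves the claim.

Thus (2) is positive definite, and $f$ has rank at least $|R_0|$. Multiplying by $\rho(L)$ only rescales rows and columns.

*The junction tree.* We use the standard separator property of tree decompositions (see Cygan et al., 2015, Chapter 7). There is a bag whose removal splits the other variables into two sides, such that no factor meets both sides and each side contains at most $2q/3$ of the variables $L(j)$. Distribute the variables $L(j)$ in the bag between the sides to obtain sets $J,J'$ as above.

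Each live configuration of this bag contributes a matrix of rank at most one to $\rho f$, and the other configurations contribute zero. So the bag has at least $|R_0|\ge m^D/(\log m)^{O(1)}$ live configurations. □

## 4. An Exact Algorithm

From now on we consider the uniform model.

**Proposition 4.1** *Suppose that $N$ has no zero rows.*

*(a) The integer $H(N)$ can be computed from $0$ and $1$ by $\tilde O(m^D)$ additions, subtractions and multiplications. Its residue modulo a given $O(\log m)$-bit integer can be computed in time $\tilde O(m^D)$.*

*(b) The exact evidence can be computed in $\tilde O(m^{D+1})$ bit operations, and in $\tilde O(qm^D)$ bit operations if $\ell\le r$.*

**Proof:** (a) We first tabulate $B_m$. Each of the $O(m^{r-1})$ entries with $u_r=0$ follows from (1) in $\tilde O(m)$ operations. The others follow from $B_m(u+e_r)=B_m(u)-\sum_{k<r}B_m(u+e_k)$, where $e_k$ is the $k$th unit vector.

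If $D=d$, expand $\overline{F_N}$. If $D=d'$, expand $F_N$ with all $\lambda_{1k}$ set to 1; the suppressed exponents are determined by the column sums. In both cases we multiply polynomials in $D$ variables whose degrees sum to at most $m$. A balanced product tree with fast multiplication (Cantor & Kaltofen, 1991) takes $\tilde O(m^D)$ ring operations. Finally, apply $I_m$ term by term.

(b) Since $0<H(N)\le\ell^q\Lambda_m^d=2^{O(m)}$, we can run (a) modulo a power of two with $O(m)$ bits.

If $\ell\le r$, then $D=d'$, and the second expansion has coefficients of $O(q)$ bits. Split its terms into $O(m^{D-1})$ lines along which only $M_{21}$ and $M_{11}$ vary. On a line, consecutive values of $\prod_hB_m(M_h)$ have a ratio whose numerator and denominator are $O(m^2)$. The sum along the line is thus obtained from its first weight and a product of $O(m)$ two-by-two matrices with $O(q+\log m)$-bit entries. A balanced product tree computes it in $\tilde O(qm)$ bit operations. □

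## 5. A Lower Bound for All Algorithms

Let $n$ be large. Call a quantity *small* if it is at most $2^{O(n/\log n)}$, and *moderate* if it is at most $2^{n/D+O(n/\log n)}$. A *query* asks for $H(N)\bmod p$, where $N$ has a small number of states and a moderate number $m$ of records, and $p\le m+r$ is prime.

A value is *accessible* if it can be computed deterministically in moderate time with a small number of queries. A linear combination of a small number of accessible values, with known coefficients, is again accessible.

**Theorem 5.1** *Let $w=\lceil n^{1/3}\rceil$. Let $\varphi$ be an integer polynomial in $n$ variables, of degree at most $w$, whose coefficients have absolute values summing to at most $4^w$. Then the number of zeros of $\varphi$ in $\{0,1\}^n$ is accessible.*

The proof has three stages. We first read individual coefficients from the evidence. We then combine coefficients into sums over a finite field. Finally, we encode the Boolean cube in the free ratios over that field.

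We use the parameters

$$g=\lceil\sqrt n\,\rceil,\qquad b=\lceil2\log_2n\rceil,\qquad s=\Big\lceil\frac n{Dgb}\Big\rceil,\qquad A=\ell\,2^{(b+1)w}.$$

Fix a prime $p$ with $n^{2/5}<\log_2p<n^{2/5}+1$. It suffices to count the zeros modulo $p$, since $n$ such primes determine the count. Let $Q$ be the least power of $p$ with $Q-1\ge A\,2^{(b+1)s}$. Then

$$\log_2Q=(1+1/b)\frac n{Dg}+O(n^{2/5}).$$

Consequently $p^g$, $A^g$ and $Q^w$ are small, $Q^g$ is moderate, and

$$(\ell rg+2\cdot4^w)A\le p-2.\tag{3}$$

Arithmetic and discrete logarithms in $\mathbb F_Q$ can be tabulated in small time.

### 5.1. Reading Coefficients

The first lemma isolates one term by divisibility, in the spirit of the use of primes by Brightwell and Winkler (1991).

**Lemma 5.2** *If $N$ has a small number of states and a moderate number of records, then every coefficient of $\overline{F_N}$ is accessible modulo $p$.*

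**Proof:** We may assume that $m\ge1$ and that the desired monomial $\lambda^K$ has $|K|\le m$. Let $U$ be the least power of $p$ above $m$. Put $C_{hk}=U-1-K_{hk}$ for $k<r$, and $C_{hr}=0$. The number $m'=m+|C|$ lies between $d(U-1)$ and $(d+1)(U-1)$, so

$$U\le m'+r-1<pU.$$

Every exponent in $\lambda^C\overline{F_N}$ is at most $2U-2$. By Lemma 2.1, $I_{m'}$ vanishes modulo $p$ on all its monomials except the one whose $d$ exponents all equal $U-1$. Therefore

$$I_{m'}(\lambda^CF_N)\equiv B_{m'}(U-1,\dots,U-1,0)^\ell\cdot[\lambda^K]\overline{F_N}\pmod p.$$

The first factor on the right is nonzero modulo $p$, and (1) gives it in moderate time.

To evaluate the left side, we use the classical identity

$$\sum_{\sigma}\prod_h\lambda_{\sigma(h)}^{C_h}=\sum_{\sigma}\operatorname{sgn}(\sigma)\prod_{\text{cycles }J\text{ of }\sigma}\ \sum_h\lambda_h^{C_J},\qquad C_J=\sum_{h\in J}C_h,\tag{4}$$

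where $\sigma$ runs over the permutations of the levels. To verify it, expand the right side. A map from levels to levels receives the sum of the signs of the permutations that preserve its fibres. This sum is 1 for a bijection and 0 otherwise.

Multiply (4) by the symmetric polynomial $F_N$ and apply $I_{m'}$. This gives

$$\ell!\,I_{m'}(\lambda^CF_N)=\sum_\sigma\operatorname{sgn}(\sigma)H(N^\sigma),$$

where $N^\sigma$ is $N$ with one extra row $C_J$ for each cycle $J$ of $\sigma$. Each of these tables has $m'=O(pm)$ records. □

Next we simulate nonuniform weights.

**Lemma 5.3** *Let $N$ be as above, let $z=(z_1,\dots,z_6)$ be indeterminates, and let the vectors $\beta_{jh}\in\mathbb N^6$ have small entries. Put*

$$G=\prod_j\sum_hz^{\beta_{jh}}\lambda_h^{N_j}.$$

*Then each coefficient $[\lambda^K]\overline G\in\mathbb F_p[z]$ is accessible.*

**Proof:** Choose a small integer $W$ exceeding all entries of $\sum_j(\beta_{j1},\dots,\beta_{j\ell})$. Let $\gamma_j$ be the integer whose $6\ell$ digits in base $W$ are the entries of $(\beta_{j1},\dots,\beta_{j\ell})$. Form $N'$ by adding $(m+1)\gamma_j$ to $N_{j1}$ for every $j$.

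For a partition $L$, put $\Gamma_h=\sum_{j:L(j)=h}\gamma_j<W^{6\ell}$. These additions have no carries, so $\Gamma=(\Gamma_1,\dots,\Gamma_\ell)$ determines the weight $\prod_jz^{\beta_{jL(j)}}$. The contribution of $L$ to $\overline{F_{N'}}$ is

$$\overline{\lambda^M}\ \prod_h\lambda_{h1}^{(m+1)\Gamma_h},$$

and the first factor has degree at most $m$. So for $|K|\le m$, the coefficient of $\lambda^K\prod_h\lambda_{h1}^{(m+1)\Gamma_h}$ in $\overline{F_{N'}}$ is the sum of $[\lambda^K]\overline{\lambda^M}$ over the partitions with this $\Gamma$. Obtain it from Lemma 5.2, multiply by the weight, and sum over the small number of possible $\Gamma$. □

We now pass from products to powers of sums. For $a=(a_2,\dots,a_\ell)\in\mathbb N^{\ell-1}$ with $1\le|a|\le A$, and $u\in\mathbb N^r$, call

$$v^{a\otimes u}=\prod_{h\ge2}\prod_kv_{hk}^{a_hu_k}$$

a *rank-one monomial*. The next proof cancels terms in the logarithm of a product, a device familiar from algebraic complexity (cf. Kumar, 2020).

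**Lemma 5.4** *Let $S_1,S_2$ be $\mathbb F_Q$-linear combinations of a small number of rank-one monomials with moderate exponents, and let $(t_1+t_2)A\le p-2$. Suppose that $C\in\mathbb N^{\ell\times r}$ has moderate entries and that $G=\lambda^CS_1^{t_1}S_2^{t_2}$ is a polynomial. Then every coefficient of $\overline G$ is accessible.*

**Proof:** Write $\mathbb F_Q=\mathbb F_p(\theta)$. By splitting coefficients, we may assume that each term of $S_j$ has the form $c\,\theta^iv^{a\otimes u}$, with $c\in\mathbb F_p$ and $i<\log_pQ$. By moving a common divisor of $a$ into $u$, we may assume that $\gcd(a)=1$. Choose an integer vector $\beta$ with $\beta\cdot a=1$ and entries of absolute value $A^{O(1)}$.

Introduce indeterminates $T,Y_1,Y_2$. With this term of $S_j$ associate the product

$$P=\prod_{\zeta\in(\mathbb F_p^*)^{\ell-1}}\Big(1-\sum_{h\ge2}\zeta_h\,T(\theta^iY_j)^{\beta_h}\,v_h^{\,u}\Big)^{n_\zeta},$$

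where $0\le n_\zeta<p$ and

$$n_\zeta\equiv(-1)^\ell c\,\frac{\prod_ha_h!}{(|a|-1)!}\,\zeta^{-a}\pmod p.$$

We work modulo $T^{p-1}$, where the series for $\log$ and $\exp$ are defined and obey the usual identities. We have

$$\log\Big(1-\sum_hx_h\Big)=-\sum_{a'\ne0}\frac{(|a'|-1)!}{\prod_ha'_h!}\,x^{a'}.$$

For $|a'|\le p-2$, the sum $\sum_\zeta\zeta^{a'-a}$ equals $(-1)^{\ell-1}$ if $a'=a$ and vanishes otherwise. Hence

$$P\equiv\exp\big(c\,\theta^i\,Y_j\,T^{|a|}\,v^{a\otimes u}\big)\pmod{T^{p-1}}.$$

Let $P^*$ be the product of these $P$ over all terms of $S_1$ and $S_2$. Take its coefficient of $Y_1^{t_1}Y_2^{t_2}$, discard the powers of $T$ above $p-2$, and set $T=1$. Since $(t_1+t_2)A\le p-2$, the result is $S_1^{t_1}S_2^{t_2}/(t_1!\,t_2!)$.

It remains to bring $P^*$ into the form of Lemma 5.3. It has a small number of factors, counted with multiplicity. Multiply each by its $\lambda_1^u$, and by a monomial in $\theta,Y_1,Y_2$ that clears negative exponents. The weights are then monomials of small degree in five quantities: $T$, $Y_1$, $Y_2$, $\theta$, and a generator of $\mathbb F_p^*$. A sixth indeterminate, later set to zero, provides zero weights. With it, $\ell$ further factors supply any monomial in $\lambda$ of moderate degree.

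Let $U$ be the least power of $p$ exceeding both $|C|$ and the sum of $|u|$ over all factors. It is moderate. By Lemma 5.3, the coefficients of the reduced form of $G\prod_k\lambda_{1k}^U$ are accessible. In characteristic $p$, this reduced form equals

$$\overline G\cdot\Big(1-\sum_{k<r}\lambda_{1k}^U\Big)\prod_{k<r}\lambda_{1k}^U.$$

Now $\deg\overline G\le|C|<U$. So for $|K|\le |C|$, its coefficient of $\lambda^K\prod_{k<r}\lambda_{1k}^U$ is $[\lambda^K]\overline G$. □

### 5.2. Summing over a Finite Field

Let $\Omega$ be the set of $\ell\times r$ matrices with entries in $\mathbb F_Q^*$ and all row sums equal to 1. We sum over $g$ such matrices $\lambda^{(0)},\dots,\lambda^{(g-1)}$, called *blocks*, with ratios $v^{(i)}$. A *joint rank-one monomial* is a product

$$\prod_i(v^{(i)})^{a\otimes u_i},$$

with the same $a$ in all blocks and with $u_i\in\{0,\dots,Q-2\}^r$.

**Lemma 5.5** *Let $S_1,S_2$ be $\mathbb F_Q$-linear combinations of a small number of joint rank-one monomials, and let $(t_1+t_2)A\le p-2$. For any monomial $\chi$ in the entries of the blocks, with exponents given modulo $Q-1$, the sum $\sum_{\Omega^g}\chi\,S_1^{t_1}S_2^{t_2}$ is accessible.*

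**Proof:** Choose the exponents of $\chi$ in the interval $\big((p-2)(Q-1),\,(p-1)(Q-1)\big]$. Then $G=\chi S_1^{t_1}S_2^{t_2}$ is a polynomial divisible by every variable. Its degree in each block is below $U=p^2Q$.

Reduce $G$ in each block. Matrices with a zero entry contribute nothing, so the desired sum is the sum of $\overline G$ over $\mathbb F_Q^{dg}$. This is $(-1)^{dg}$ times the sum of those coefficients of $\overline G$ whose exponents are all positive multiples of $Q-1$. There are at most $(2p^2)^{dg}$ of them, which is a small number.

Now substitute $\lambda^{(i)}_{hk}=\lambda_{hk}^{U^i}$. Since $U$ is a power of $p$,

$$\Big(1-\sum_{k<r}\lambda_{hk}\Big)^{U^i}=1-\sum_{k<r}\lambda_{hk}^{U^i},$$

so the substitution commutes with reduction. It keeps the monomials of $\overline G$ distinct, because their exponents are below $U$. It turns a joint rank-one monomial into $v^{a\otimes u}$ with $u=\sum_iU^iu_i$. As $U^g$ is moderate, Lemma 5.4 supplies each required coefficient. □

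The next lemma lets us treat the $D$ free ratios as independent summation variables. Products and quotients of vectors are taken entrywise.

**Lemma 5.6** *There are a set $\mathcal T\subseteq(\mathbb F_p^*)^{\mathcal E}$ of size $O(1)$ and Laurent polynomials $R_\tau$ with $O(1)$ terms, computable in small time, such that every function $\Psi:(\mathbb F_Q^*)^{\mathcal E}\to\mathbb F_Q$ satisfies*

$$\sum_v\Psi(v)=\sum_{\tau\in\mathcal T}\sum_{\lambda\in\Omega}R_\tau(v(\lambda))\,\Psi(v(\lambda)/\tau).$$

*Here $v(\lambda)$ is the vector of free ratios of $\lambda$.*

**Proof:** Put $\ell_0=\min\{\ell,r\}$. Given $v$, let $V$ be the $\ell\times r$ matrix with ones in the first row, $v$ in the free cells, and zeros in the redundant cells. A matrix $\lambda\in\Omega$ with $v(\lambda)=v$ is determined by its first row $x\in(\mathbb F_Q^*)^r$. The conditions on $x$ are

$$(Vx)_h=1\quad(h\le\ell_0),\qquad(Vx)_h\ne1\quad(h>r).$$

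Let $\Delta(v)$ be the product of the following minors of $[V\mid\mathbf 1]$:

* all maximal minors of its first $\ell_0$ rows;
* for each $h>r$, the determinant of rows $1,\dots,r,h$.

Each is a nonzero polynomial over $\mathbb F_p$. A minor of the first kind equals $\pm1$ when rows $2,\dots,\ell_0$ are the all-ones row plus suitable distinct unit vectors. A minor of the second kind becomes one of the first kind, up to sign, when row $h$ of $V$ is zero.

Suppose that $\Delta(v)\ne0$. Among vectors supported in a set $J$ of columns, the $\ell_0$ equations have no solution if $|J|<\ell_0$, and $Q^{|J|-\ell_0}$ solutions otherwise. The minors of the second kind guarantee the inequations. By inclusion–exclusion, the number of preimages of $v$ is congruent modulo $p$ to

$$\nu=(-1)^{r-\ell_0}\binom r{\ell_0}\not\equiv0.$$

Let $v^\mu$ be a monomial occurring in $\Delta$, and let $\mathcal T=\{1,\dots,1+\deg\Delta\}^{\mathcal E}$. Interpolation gives $c_\tau\in\mathbb F_p$ with $\sum_\tau c_\tau\Delta(\tau v)=v^\mu$ identically. Therefore

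$$\sum_v\Psi(v)=\sum_\tau c_\tau\sum_v\Delta(\tau v)\,v^{-\mu}\,\Psi(v)=\sum_\tau c_\tau\tau^\mu\sum_v\Delta(v)\,v^{-\mu}\,\Psi(v/\tau).$$

Only points with $\Delta(v)\ne0$ contribute to the last sum. So we may take $R_\tau(v)=\nu^{-1}c_\tau\tau^\mu\Delta(v)v^{-\mu}$. □

### 5.3. Encoding the Boolean Cube

A joint rank-one monomial combines the levels through a single vector $a$. To let it read different levels for different Boolean variables, we store the variables as residues modulo different primes. Encodings of satisfiability by distinct primes go back to Plaisted (1984).

**Proof of Theorem 5.1:** *The code.* To each pair $(i,k)$ of a block and a column, assign $s$ primes from the interval $(2^b,2^{b+1})$, using no prime twice. This is possible because $grs=O(n)$ and $2^b\ge n^2$.

A *codeword* for $(i,k)$ is a nonnegative integer that is less than the product of these primes and whose residue modulo each of them is less than $2^b$. By the Chinese remainder theorem, codewords correspond bijectively to strings of $sb$ bits. One codeword in each free cell of each block holds $Dgsb\ge n$ bits in total. Assign the $n$ variables to these bits, and discard the codewords in which an unused bit is nonzero.

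Identify $\mathbb F_Q^*$ with $\{0,\dots,Q-2\}$ by a discrete logarithm. Let $\Psi$, a function of the free ratios of all blocks, indicate that they are codewords and encode a zero of $\varphi$. We need the sum of $\Psi$.

Apply Lemma 5.6 in each block and expand the polynomials $R_\tau$. This leaves $2^{O(g)}$ sums of the form

$$\sum_{\Omega^g}\chi\cdot\Psi\big(v^{(0)}/\tau^{(0)},\dots,v^{(g-1)}/\tau^{(g-1)}\big),\tag{5}$$

where $\chi$ is a monomial. Fix one of them. Put $\tau^{(i)}_{hk}=1$ on redundant cells, and let $X^{(i)}_{hk}$ be the discrete logarithm of $v^{(i)}_{hk}/\tau^{(i)}_{hk}$.

*Validity.* Cut $\{0,\dots,Q-2\}$ into at most $2A$ consecutive intervals of length $W=\lfloor(Q-1)/A\rfloor$, the last possibly shorter. All codewords lie in the first interval. Split (5) according to the intervals containing the redundant entries $X^{(i)}_{hk}$. The number of cases is at most $(2A)^{\ell g}$, which is small. Fix one case.

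Call a point of $\Omega^g$ *valid* if every free entry of $X$ is a codeword and every redundant entry lies in its prescribed interval. Let $S_1$ count the entries that violate these requirements. Each violation indicator is a function of one ratio, and hence a polynomial of degree at most $Q-2$ in that ratio. Thus $S_1$ is a combination of a small number of joint rank-one monomials, each with a unit vector as $a$.

*The polynomial.* We construct another such combination $S_2$ that equals, at every valid point, the value of $\varphi$ on the encoded assignment.

Consider one monomial of $\varphi$. Its variables are stored at a set $\mathcal P$ of at most $w$ primes; let $\Pi$ be their product. If $\pi\in\mathcal P$ belongs to the pair $(i,k)$, write $X_\pi=(X^{(i)}_{2k},\dots,X^{(i)}_{\ell k})$. At valid points, the monomial is a sum of at most $\Pi^{\ell-1}$ indicators of the form

$$\prod_{\pi\in\mathcal P}[X_\pi\equiv\eta_\pi\bmod\pi].$$

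For $\eta\in\mathbb F_\pi^{\ell-1}$, the sum of $[a\cdot\eta=0]-[a\cdot\eta=1]$ over $a\in\mathbb F_\pi^{\ell-1}$ equals $\pi^{\ell-1}$ if $\eta=0$ and vanishes otherwise. By the Chinese remainder theorem, the indicator above therefore equals

$$\Pi^{1-\ell}\sum_{a\in\{1,\dots,\Pi\}^{\ell-1}}\ \prod_{\pi\in\mathcal P}\Big([a\cdot(X_\pi-\eta_\pi)\equiv0\bmod\pi]-[a\cdot(X_\pi-\eta_\pi)\equiv1\bmod\pi]\Big).\tag{6}$$

Here $|a|\le A$, and $\Pi<p$ is invertible in $\mathbb F_p$.

At valid points, the integer $a\cdot X_\pi$ lies in a known interval of width at most $A(W-1)<Q-1$. It is thus determined by its residue modulo $Q-1$, and hence by the field element $\prod_h(v^{(i)}_{hk})^{a_h}$.

So at valid points, each summand of (6) is a function of at most $w$ such field elements, all formed with the same $a$. Interpolate it by a polynomial of degree at most $Q-2$ in each of them. This gives at most $Q^w$ joint rank-one monomials, in small time. Summing over $a$, over the indicators, and over the terms of $\varphi$ gives $S_2$.

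*The count.* The product

$$\prod_{j=1}^{\ell rg}\Big(1-\frac{S_1}j\Big)\prod_{0<|j|\le4^w}\Big(1-\frac{S_2}j\Big)$$

equals 1 at valid points that encode a zero of $\varphi$, and 0 at all other points. Expand it into a small number of terms $S_1^{t_1}S_2^{t_2}$. By (3), Lemma 5.5 applies to each of them. Hence (5) is accessible, and so is the number of zeros modulo $p$. Repeating this for $n$ primes $p$ completes the proof. □

### 5.4. Consequences

**Corollary 5.7** *Fix $\ell,r\ge2$ and $0<\varepsilon\le1$. Suppose that some algorithm computes the exact evidence of the uniform model, or just $H(N)$ modulo a given prime $p\le m+r$, in time $q^{O(1)}m^{D-\varepsilon}$. Then the solutions of CNF formulas with $n$ variables and at most $2^{n^{1/4}}$ clauses of arbitrary width can be counted in time $2^{(1-\varepsilon/D)n+o(n)}$. In particular, under Hypothesis 2.2 no such algorithm exists.*

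**Proof:** We use the width reduction of Schuler (2005). While some clause has more than $w$ variables, choose $w$ of its literals and branch. In one branch, replace the clause by the disjunction of these literals. In the other, set them all to false and simplify. The two branches partition the solutions.

A path in this tree has at most $2^{n^{1/4}}$ steps of the first kind and at most $n/w$ of the second. Hence there are $2^{O(n^{11/12})}$ leaves.

At each leaf, record the fixed variables by unit clauses, and let $\varphi$ be the number of violated clauses. This polynomial has degree at most $w$, and the absolute values of its coefficients sum to at most $(2^{n^{1/4}}+n)2^w\le4^w$. Apply Theorem 5.1, answering the queries with the assumed algorithm. Since $D-\varepsilon\ge1$, the total time is $2^{(D-\varepsilon)n/D+o(n)}$. □

Bringmann et al. (2026) ask whether the exponent $\ell-1$ is optimal for splitting integers into $\ell$ parts of equal sum. Our proof gives a conditional answer for the counting version of this question.

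**Corollary 5.8** *Assume Hypothesis 2.2, and fix $\ell\ge3$ and $\varepsilon>0$. No algorithm counts, in time $q^{O(1)}m^{\ell-1-\varepsilon}$, the ways to split a list of $q$ nonnegative integers with sum $m$ into $\ell$ labelled parts of equal sum.*

**Proof:** Repeat the argument with $r=1$ and $D=\ell-1$, dropping the row-sum conditions. Thus $\overline G=G$ has $\ell$ variables, $\Omega=(\mathbb F_Q^*)^\ell$, and all cells are free.

In Lemma 5.2, only monomials with $|K|=m$ occur. Take $C_h=m-K_h$, and replace $I_{m'}$ by extraction of the coefficient of $(\lambda_1\cdots\lambda_\ell)^m$. This functional is symmetric, so (4) expresses $\ell!\,[\lambda^K]F_N$ through counts of equal splits.

In Lemma 5.6, every $v$ now has $Q-1\equiv-1$ preimages, so the single shift $\tau=\mathbf 1$ with $R_\tau=-1$ suffices. The other steps carry over with the reductions omitted. □

## 6. Discussion

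We have determined how far the exponent of the state-wise algorithm can be improved. When there are no more levels than classes, it is already optimal. Otherwise it can be lowered by exactly $\ell-r$. For variable elimination these statements are unconditional and hold for all positive prior parameters. For arbitrary algorithms computing $H(N)$ modulo a prime, they hold under Hypothesis 2.2.

The reduction in Theorem 5.1 is itself unconditional and covers more than CNF formulas. If Hypothesis 2.2 were refuted, the lower bound would still hold as long as the zeros of the polynomials in that theorem cannot be counted exponentially faster than by enumeration.

Two limitations remain. First, for computing all bits of the evidence, our bounds match up to factors $q^{O(1)}m^{o(1)}$ only when $\ell\le r$. For $\ell>r$ they leave the exponent between $D$ and $D+1$. Second, both lower bounds concern exact computation on worst-case tables with few states and large counts. They do not rule out faster approximation, or faster exact computation on data drawn from the model.
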